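\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\vpi}{\boldsymbol\pi}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\vt}{\boldsymbol\tau}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vh}{\boldsymbol h}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Does ECOC Decoding Return the MAP Class?\\Higher-Order Distances and a Gap Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Error-Correcting Output Code (ECOC) turns a problem with $M$ classes into $n$ smaller problems, whose answers a decoder combines. For binary codes and exact classifier outputs, \citet{kumoi2026} proved that the \textbf{product decoder} ranks all classes correctly if and only if the code is a union of $n$-vs-Rest codes. We extend this theorem to all codes, make it quantitative, and determine what replaces it for other decoders.

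The tool is an exact expansion of the product score in the \textbf{higher-order distances} of the code, which count the columns that separate a set of classes. Our main theorem covers binary, ternary and multiway codes. The product decoder always returns a Bayes-optimal (MAP) class if and only if the code is \textbf{totally equidistant}, and it suffices to test sets of at most $\log_2n+2$ classes. On every other code it misses the MAP class at a margin of at least $1/(n\operatorname{polylog}n)$, whatever the number of classes. This \textbf{gap} is optimal up to logarithmic factors.

For binary codes we also characterize approximate consistency, and we classify all loss-based decoders with a continuous, strictly increasing influence function. A polynomial of degree $2t-1$ needs equidistance of order $2t$, and a function that is not polynomial on an explicit interval needs total equidistance. Finally, the worst-case margin of Paley Hadamard codes is $M^{-1/2+o(1)}$, which is optimal among Hadamard codes. The known constant lower bound for the Sylvester type therefore does not extend to all types.
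\end{abstract}

\section{Introduction}

In the ECOC method, each column of a code matrix groups the classes and defines one classifier \citep{dietterich1995}. A column may split all classes in two, leave some classes out \citep{allwein2000}, or form more than two groups. The \textbf{product decoder} multiplies the probabilities that the classifiers give to the groups containing a class, and predicts the class with the largest product.

A basic requirement is that a decoder return the MAP class in the \textbf{noiseless setting}, where every classifier reports exact conditional probabilities. Two results of this kind are known for binary codes. The sum decoder needs an equidistant code \citep{james1998}, and the product decoder needs a union of $n$-vs-Rest ($n$vR) codes, that is, a code containing all splits of certain sizes and no others \citep{kumoi2026}. What is the condition for other codes and decoders, and how large is the error when it fails? We prove the following.

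\begin{quote}
\emph{Let $d(X)$ count the columns that involve every class of a set $X$ and do not put them all in one group. The product decoder always returns a MAP class exactly when $d(X)$ depends only on $|X|$. Otherwise it errs at a margin of order at least $1/n$, up to logarithms. On binary codes, a polynomial decoder of degree $2t-1$ imposes the same condition only for $|X|\le2t$.}
\end{quote}

The size of the error matters because exact consistency is expensive. A union of $n$vR codes whose distance is a fixed fraction of its length has exponentially many columns in $M$. We will see that $O(M)$ columns already give relative distance $1/2$ with a worst-case error that tends to zero.

\subsection{Contributions}

Our starting point is an identity that writes the product score as a linear combination of the numbers $d(X)$, with coefficients that do not depend on the code (Lemma~\ref{lem:expansion}).

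First, the main theorem (Theorem~\ref{th:main}) strengthens Theorem~1 of \citet{kumoi2026} in three ways. It holds for ternary and multiway codes, where invariance under permutations of the classes is no longer necessary. Its hypothesis concerns only the predicted class, not the whole ranking. It also bounds the error of every inconsistent code from below by $\Omega\bigl(1/(n\log^2n\log\log n)\bigr)$, at an explicit posterior concentrated on at most $\log_2n+3$ classes. Some inconsistent binary codes have error $O(\log\log n/n)$, so the exponent of $n$ is optimal. Theorem~\ref{th:stable} adds two-sided bounds for binary codes that involve neither $M$ nor $n$.

Second, Theorem~\ref{th:loss} decides consistency for every binary code and every loss-based decoder with a continuous, strictly increasing influence function. The theorems of James and Hastie and of Kumoi are the two ends of the resulting hierarchy. At level $t$, the shortest consistent codes of relative distance at least $1/2$ have $\Theta(M^t)$ columns.

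Third, for binary codes of constant relative distance and polynomial length, the best attainable margin is $n^{-1/2}$ up to logarithms (Theorem~\ref{th:rate}). Paley codes attain it. This gives a negative answer to the question of \citet{kumoi2026} on a constant lower bound for non-Sylvester Hadamard codes. For the Sylvester type we determine the worst margin to within two percent (Proposition~\ref{prop:sylvester}).

\subsection{Relation to prior work}

\textbf{Sum and product decoding.} The closest result is that of \citet{kumoi2026}, whose sufficiency direction goes back to \citet{kumoi2021}. Its necessity proof uses a power series and gives no bound on the margin for a general code. We take from that paper the vote decomposition~\eqref{eq:votes} and the idea of testing a decoder at ties. Its subgroup construction for Sylvester codes is the model for the lower bound in Proposition~\ref{prop:sylvester}. Later work studies the distances of unions of $n$vR codes \citep{hirasawa2026} and error exponents under Gaussian noise \citep{reliability2026}.

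\textbf{Particular ternary codes.} Along a label tree, the product of the conditional probabilities is the posterior \citep{frank2004,dembczynski2016}. \citet{ramaswamy2014} study surrogate consistency for one-vs-all, all-pairs and other output codes. Theorem~\ref{th:main} fixes the product decoder and finds all codes on which it is consistent.

\textbf{Combinatorial and analytic tools.} For binary codes, $d(X)$ is the $r$-wise Hamming distance of \citet{lin2018}, who used it for the erasure channel. Lemma~\ref{lem:witness} is the support argument for null designs \citep{frankl1983}. Removing ridge functions by directional derivatives is classical \citep{diaconis1984}. Our rank arguments follow \citet{ray1975} and \citet{welch1974}. The constructions from BCH codes and quadratic characters are standard sources of limited independence \citep{alon1986,alon1992}.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:pairs} derives the expansion. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:loss} treats other decoders, and Section~\ref{sec:hadamard} treats Hadamard codes. The longer estimates are in the appendix.

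\section{Preliminaries}\label{sec:prelim}

\subsection{Codes, decoders and consistency}

The classes are $[M]=\{1,\dots,M\}$ with $M\ge3$. Let $\Delta^\circ$ be the set of posteriors $\vpi$ with positive entries. We write $\pi(A)=\sum_{k\in A}\pi_k$, $S+m=S\cup\{m\}$ and $H_r=1+\frac12+\dots+\frac1r$.

A \textbf{code} $C$ is a list of $n$ columns, with repetitions allowed. Column $j$ consists of at least two disjoint nonempty \textbf{blocks} of classes, whose union is its \textbf{support} $U_j$. The entry of class $m$ in column $j$ is the block $A_j(m)$ containing $m$, or a blank if $m\notin U_j$. We assume that the rows are distinct. A code is \textbf{binary} if it has no blanks and every column has two blocks. Ternary codes allow blanks, and multiway codes allow more blocks. Let $\mu(A)$ be the number of columns that have $A$ as a block.

In the noiseless setting, classifier $j$ gives a block $A$ the probability $\pi(A)/\pi(U_j)$. The product decoder maximizes
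\begin{equation}\label{eq:score}
L_m(\vpi)=\sum_{j:\,m\in U_j}\log\frac{\pi(A_j(m))}{\pi(U_j)}.
\end{equation}
This function is invariant under scaling of $\vpi$, and it is continuous at every nonnegative vector with $\pi_m>0$. Remark~\ref{rem:blank} covers other ways of scoring blanks.

A decoder with scores $D_m$ is \textbf{top-1 consistent} if, for each $\vpi\in\Delta^\circ$, every maximizer of $D_m$ is a MAP class, that is, a maximizer of $\pi_m$. It is \textbf{order-consistent} if $D_m-D_{m'}$ always has the sign of $\pi_m-\pi_{m'}$. The second, stronger property is called MAP-consistency by \citet{kumoi2026}.

The \textbf{MAP margin} of $\vpi$ is the difference between its two largest entries. We measure the errors of the product decoder by two suprema over $\vpi\in\Delta^\circ$, with $\sup\emptyset=0$:
\begin{align*}
\delta^*(C)&=\sup\{\text{MAP margin of }\vpi:\ \text{some maximizer of }L\text{ is not a MAP class}\},\\
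R(C)&=\sup\{\pi_{m'}-\pi_m:\ m'\text{ is a MAP class and }L_m\ge L_{m'}\}.
\end{align*}
The worst-case excess error probability over the Bayes classifier lies between $\delta^*(C)$ and $R(C)$. Our lower bounds are for the smaller quantity $\delta^*$.

\subsection{Higher-order distances and the code families studied}

\begin{definition}[Higher-order equidistance]
For nonempty $X\subseteq[M]$, let $d(X)$ be the number of columns $j$ such that $X\subseteq U_j$ and no block of column $j$ contains $X$. The code is \textbf{$r$-equidistant} if $d(X)$ depends only on $|X|$ for $|X|\le r$. It is \textbf{totally equidistant} if this holds for all $X$.
\end{definition}

Singletons have $d(X)=0$. In a binary code, $d(\{m,m'\})$ is the Hamming distance, so $2$-equidistance is ordinary equidistance. Table~\ref{tab:codes} lists our examples. A Hadamard code is a normalized Hadamard matrix without its constant column.

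\begin{table}[ht]
\centering
\caption{Code families and the behavior of the product decoder.}\label{tab:codes}
\small
\begin{tabular}{llll}
\toprule
Code & Type & Equidistance & Product decoder\\
\midrule
Union of $n$vR codes & binary & total & consistent\\
One-vs-one, label trees & ternary & total & consistent\\
Round robin & multiway & total & consistent\\
Sylvester Hadamard, $M\ge16$ & binary & order $2$, not $4$ & $\delta^*\approx0.025$\\
Paley Hadamard, $M\ge8$ & binary & order $2$, not $4$ & $\delta^*=M^{-1/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Class-Pair Comparisons Through Higher-Order Distances}\label{sec:pairs}

\begin{lemma}[Distance expansion]\label{lem:expansion}
For every code and every nonnegative $\vpi$ with $\pi_m>0$,
\begin{equation}\label{eq:expansion}
L_m(\vpi)=\sum_{\emptyset\ne S\subseteq[M]\setminus\{m\}}(-1)^{|S|}\,d(S+m)\int_0^\infty e^{-\pi_m\xi}\prod_{k\in S}\bigl(1-e^{-\pi_k\xi}\bigr)\frac{d\xi}{\xi}.
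\end{equation}
\end{lemma}

\begin{proof}
Take a column with support $U$ and a block $A\ni m$. Frullani's integral gives
\[
\log\frac{\pi(A)}{\pi(U)}=\int_0^\infty\bigl(e^{-\pi(U)\xi}-e^{-\pi(A)\xi}\bigr)\frac{d\xi}\xi .
\]
For any $B\ni m$ we have $e^{-\pi(B)\xi}=e^{-\pi_m\xi}\sum_{S\subseteq B\setminus\{m\}}(-1)^{|S|}\prod_{k\in S}(1-e^{-\pi_k\xi})$. The sets $S$ that remain after the subtraction satisfy $S+m\subseteq U$ and $S+m\not\subseteq A$. These are exactly the sets for which the column is counted in $d(S+m)$. Now sum over the columns.
\end{proof}

Fix a pair $(m,m')$. Let $T$ be the set of columns on which the two rows differ, and let $s=|T|\ge1$. The other classes form the \textbf{background}. For a set $S$ of background classes, define the \textbf{defect}
\[
e(S)=d(S+m)-d(S+m').
\]
Any two sets of the same size are joined by a chain of single exchanges. Hence the code is $r$-equidistant if and only if $e(S)=0$ for all pairs and all $|S|\le r-1$.

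For binary codes we also use the votes of \citet{kumoi2026}. Write column $j$ as $\vh_j=(h_{kj})_k\in\{\pm1\}^M$ and put $x_j=\langle\vpi,\vh_j\rangle$. A \textbf{loss-based decoder} maximizes $D_m=\sum_jg(h_{mj}x_j)$ for some $g:(-1,1)\to\mathbb R$. Its \textbf{influence function} is the odd function $\varphi(z)=g(z)-g(-z)$. The sum decoder has $\varphi(z)=z$, and the product decoder has $\varphi=2\artanh$. Let $\vb$ be the vector of background posteriors, and let $\vt_j=(\tau_{kj})_k=(h_{mj}h_{kj})_k$, indexed by the background. Since $h_{m'j}=-h_{mj}$ on $T$,
\begin{equation}\label{eq:votes}
D_m-D_{m'}=\sum_{j\in T}\varphi(\pi_m-\pi_{m'}+a_j),\qquad a_j=\langle\vb,\vt_j\rangle.
\end{equation}
As $\artanh'\ge1$, it follows that
\begin{equation}\label{eq:slope}
L_m-L_{m'}\le2\sum_{j\in T}\artanh a_j-2s\rho\qquad\text{when }\rho=\pi_{m'}-\pi_m\ge0.
\end{equation}

\begin{lemma}[Distances and moments]\label{lem:moments}
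For a binary code, put $J(X)=\sum_j\prod_{k\in X}h_{kj}$ and $\sigma(S)=\sum_{j\in T}\prod_{k\in S}\tau_{kj}$. If $|S|$ is odd, then $2\sigma(S)=J(S+m)-J(S+m')$. The code is $2t$-equidistant if and only if $\sigma(S)=0$ for all pairs and all $S$ of odd size at most $2t-1$.
\end{lemma}

\begin{proof}
The first claim holds because $h_{mj}-h_{m'j}$ equals $2h_{mj}$ on $T$ and $0$ elsewhere. Next,
\begin{equation}\label{eq:binary-defect}
e(S)=\sum_{j\in T}\bigl(\mathbf 1[S\subseteq A_j(m')]-\mathbf 1[S\subseteq A_j(m)]\bigr).
\end{equation}
The two indicators are $\prod_{k\in S}(1\mp\tau_{kj})/2$, so $e(S)=-2^{1-|S|}\sum_{S'\subseteq S,\ |S'|\text{ odd}}\sigma(S')$. The second claim follows by induction on $|S|$.
\end{proof}

\section{Product Decoder: The Main Theorem}\label{sec:main}

\subsection{From a defect to a decoding error}

Let $F(S)$ be the value of $L_m-L_{m'}$ at the uniform distribution on $S+m+m'$, and put
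\[
\gamma_r=\int_0^\infty e^{-\xi}(1-e^{-\xi})^r\frac{d\xi}{\xi}\qquad(r\ge1).
\]

\begin{lemma}[Uniform ties]\label{lem:ties}
For every code and every background set $S$ of size $r$,
\begin{equation}\label{eq:ties}
F(S)=\sum_{\emptyset\ne S'\subseteq S}(-1)^{|S'|}\gamma_{|S'|}\,e(S')
\qquad\text{and}\qquad |F(S)|\le2(r+2)\,s\,\delta^*(C).
\end{equation}
Moreover, $\gamma_r\ge1/((r+1)H_{r+1})$ for $r\ge1$.
\end{lemma}

\begin{proof}
Give weight $1$ to each class of $S+m+m'$ and weight $0$ to the others, and apply Lemma~\ref{lem:expansion} to both scores. Terms involving a class of weight $0$ vanish. Terms whose set contains both $m$ and $m'$ cancel. What remains is the stated formula.

The function $(r+1)e^{-\xi}(1-e^{-\xi})^r$ is the density of the maximum of $r+1$ independent standard exponential variables, whose mean is $H_{r+1}$. Jensen's inequality for $1/\xi$ gives the bound on $\gamma_r$.

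For the inequality in~\eqref{eq:ties}, we may assume $F(S)>0$. Only columns in $T$ contribute to $L_m-L_{m'}$. The contribution of such a column is the logarithm of
\[
\frac{\pi(A_j(m))}{\pi(A_j(m'))},\qquad\frac{\pi(A_j(m))}{\pi(U_j)}\qquad\text{or}\qquad\frac{\pi(U_j)}{\pi(A_j(m'))},
\]
according as neither class is blank, $m'$ is blank, or $m$ is blank. Each numerator and denominator lies in $[1,r+2]$, so $x:=F(S)/s\le\log(r+2)$.

Raise the weight of $m'$ to $1+x$. No numerator decreases, and each denominator grows by a factor of at most $1+x$. Therefore
\[
L_m-L_{m'}\ge F(S)-s\log(1+x)>0.
\]
After normalization, $m'$ is the unique MAP class, with margin $x/(r+2+x)\ge x/(2(r+2))$. The strict inequality persists at nearby points of $\Delta^\circ$, so $\delta^*(C)\ge x/(2(r+2))$.
\end{proof}

The weights $\gamma_r$ decay only polynomially. It remains to find a nonzero defect on a small set.

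\begin{lemma}[Small witnesses]\label{lem:witness}
If $S$ is minimal under inclusion among the sets with $e(S)\ne0$, then $2^{|S|}\le2s$.
\end{lemma}

\begin{proof}
A column outside $T$ contributes nothing to any $e(S')$. In the three cases of the preceding proof, a column in $T$ contributes $\mathbf 1[S'\subseteq P]-\mathbf 1[S'\subseteq Q]$, where $(P,Q)$ is $(A_j(m'),A_j(m))$, $(U_j,A_j(m))$ or $(A_j(m'),U_j)$. Group these $2s$ sets by their intersection with $S$. This gives integers $w(B)$ with
\[
\sum_{B\subseteq S}|w(B)|\le2s,\qquad e(S')=\sum_{S'\subseteq B\subseteq S}w(B)\quad\text{for all }S'\subseteq S.
\]
By M\"obius inversion and minimality, $w(B)=(-1)^{|S\setminus B|}e(S)\ne0$ for each of the $2^{|S|}$ sets $B$.
\end{proof}

\subsection{Total equidistance and the main theorem}

\begin{theorem}[Product decoder; main theorem]\label{th:main}
For any code $C$ with $n$ columns, the following are equivalent: (1)~the product decoder is top-1 consistent; (2)~it is order-consistent; (3)~$C$ is totally equidistant; (4)~$C$ is $(\lfloor\log_2n\rfloor+2)$-equidistant. If these conditions fail, then
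\begin{equation}\label{eq:gap}
\delta^*(C)\ge\frac1{2n\Lambda^2(1+\log\Lambda)},\qquad\Lambda=\log_2n+3.
\end{equation}
\end{theorem}

\begin{proof}
(2)$\Rightarrow$(1) and (3)$\Rightarrow$(4) are clear.

(3)$\Rightarrow$(2): Let $\tilde\vpi$ be $\vpi$ with the entries $m$ and $m'$ exchanged. By Lemma~\ref{lem:expansion}, $L_{m'}(\vpi)=L_m(\tilde\vpi)$ and $L_m(\vpi)=L_{m'}(\tilde\vpi)$. In particular, equal posteriors give equal scores.

If $\pi_m>\pi_{m'}$, then $\vpi$ arises from $\tilde\vpi$ by moving mass from $m'$ to $m$. Consider a ratio $\pi(A_j(m))/\pi(U_j)$ under this move. It is unchanged if $m'\in A_j(m)$. If $m'$ is in another block, only its numerator grows. If $m'$ is blank, its numerator and denominator grow by the same amount, which increases a ratio below $1$. In the same way, each ratio in $L_{m'}$ is unchanged if $m\in A_j(m')$ and strictly decreases otherwise. Thus
\[
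L_m(\vpi)-L_{m'}(\vpi)=L_m(\vpi)-L_m(\tilde\vpi)=L_{m'}(\tilde\vpi)-L_{m'}(\vpi),
\]
and the last two expressions are sums of nonnegative terms. Any column in $T$ gives a positive term in at least one of them.

(1)$\Rightarrow$(3), (4)$\Rightarrow$(3) and the gap: Suppose that (3) fails. Choose a pair with a nonzero defect and a minimal $S$ with $e(S)\ne0$. By Lemma~\ref{lem:witness}, $r=|S|\le\lfloor\log_2n\rfloor+1$, so (4) fails. By minimality, the sum in~\eqref{eq:ties} has a single nonzero term. Since $e(S)$ is an integer, $|F(S)|\ge\gamma_r$. Lemma~\ref{lem:ties} now gives
\[
\delta^*(C)\ge\frac1{2s(r+1)(r+2)H_{r+1}}.
\]
As $s\le n$ and $r+2\le\Lambda$, this proves~\eqref{eq:gap}, and (1) fails.
\end{proof}

\begin{proposition}[Sharpness of the gap]\label{prop:sharp}
For each $M\ge4$ there is a binary code with $n=2^{M-1}-M$ distinct columns and $0<\delta^*(C)\le R(C)\le(\log M)/n$.
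\end{proposition}

\begin{proof}
Take all splits with at least two classes on each side, and add one 1-vs-Rest column. The result is not equidistant, so $\delta^*>0$. Let $m'$ be a MAP class and put $\rho=\pi_{m'}-\pi_m$. Without the added column, the code has distance $2^{M-2}-2$ and gives equal scores at ties. By~\eqref{eq:slope}, it contributes at most $-(2^{M-1}-4)\rho\le-n\rho$ to $L_m-L_{m'}$. The added column contributes at most $-\log\pi_{m'}\le\log M$. Hence $L_m\ge L_{m'}$ forces $n\rho\le\log M$.
\end{proof}

For binary codes, approximate consistency has a similar description. Let $\varepsilon_r(C)$ be the largest value of $|e(S)|/s$ over all pairs and all $|S|\le r$.

\begin{theorem}[Stability]\label{th:stable}
For every binary code and every $r\ge1$,
\[
\frac{\varepsilon_r(C)}{2^{r+1}(r+2)^3}\le\delta^*(C)\le R(C)\le H_r\max\Bigl\{\varepsilon_r(C),\frac2r\Bigr\}.
\]
Hence, along any sequence of binary codes, the worst-case excess error tends to zero if and only if $\varepsilon_r\to0$ for every fixed $r$.
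\end{theorem}

The proof is in Appendix~\ref{app:stable}.

\subsection{Application to code families}

\begin{corollary}[Codes without blanks]\label{cor:dense}
A code without blanks is totally equidistant if and only if $\mu(A)$ depends only on $|A|$.
\end{corollary}

\begin{proof}
For nonempty $X$ we have $n-d(X)=\sum_{A\supseteq X}\mu(A)$. This transform and its M\"obius inverse commute with permutations of the classes.
\end{proof}

For binary codes with distinct columns, this condition describes the unions of $n$vR codes. Thus Theorem~\ref{th:main} contains the classification of \citet{kumoi2026}.

Other consistent codes need not be invariant under permutations. In the code of a label tree, with one column per internal node, a set of at least two classes is counted only at its lowest common ancestor, so $d(X)=1$. For even $M$, the $M-1$ perfect matchings of a round-robin tournament form a multiway code in which every pair is a block once, so Corollary~\ref{cor:dense} applies. For one-vs-one, $d(X)$ is $1$ on pairs and $0$ otherwise. Since $d$ is additive, concatenations of these codes are also consistent.

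\begin{remark}[Scoring blanks]\label{rem:blank}
In the loss-based decoding of \citet{allwein2000}, each blank adds $\log\frac12$ to the score. More generally, consider scores $L_m+c_m$ with constants $c_m$. Since $F(\emptyset)=0$, top-1 consistency near the uniform distribution on $\{m,m'\}$ forces $c_m=c_{m'}$. Their convention is therefore consistent exactly when the code is totally equidistant and all rows have equally many blanks.
\end{remark}

\section{Loss-Based Decoders: The Degree Determines the Code}\label{sec:loss}

In this section the code is binary, and $\varphi$ is continuous and strictly increasing. We do not assume that it is differentiable.

\subsection{Reduction to ties at the top}

\begin{lemma}[Ties at the top]\label{lem:top}
The decoder is top-1 consistent if and only if, for every pair,
\begin{equation}\label{eq:top}
\sum_{j\in T}\varphi(\langle\vb,\vt_j\rangle)=0\quad\text{on}\quad\Omega=\Bigl\{\vb:\ b_k>0,\ 2b_k+\sum_lb_l<1\text{ for all }k\Bigr\}.
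\end{equation}
It is order-consistent if and only if the same identity holds on $\Omega'=\{\vb:b_k>0,\ \sum_lb_l<1\}$.
\end{lemma}

\begin{proof}
The right side of~\eqref{eq:votes} is continuous and strictly increasing in $\pi_m-\pi_{m'}$. This proves the second statement. The set $\Omega$ describes the posteriors at which $\pi_m=\pi_{m'}$ exceeds all other entries. A small transfer of mass makes either class the unique MAP class, so~\eqref{eq:top} is necessary.

Conversely, assume~\eqref{eq:top}. By continuity, at every $\vpi\in\Delta^\circ$ the classes in the MAP set $W$ have a common score $D_W$. We prove $D_k<D_W$ for $k\notin W$ by downward induction on $|W|$; the case $|W|=M$ is vacuous. Put $\vv=\mathbf 1_{\{k\}}-\mathbf 1_W/|W|$, and follow $\vpi+\xi\vv$ until the first $\xi_0>0$ at which the MAP set grows. This path stays in $\Delta^\circ$. Since the entries of $\vv$ sum to zero, along the path
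\[
D_k-D_W=\frac12\sum_j\langle\vv,\vh_j\rangle\,\varphi\bigl(x_j+\xi\langle\vv,\vh_j\rangle\bigr).
\]
Every term is nondecreasing in $\xi$. A column separating $k$ from a member of $W$ gives a strictly increasing term. At $\xi_0$ the sum is zero if $k$ has joined the MAP set, and is negative by induction otherwise. It is therefore negative at $\xi=0$.
\end{proof}

\subsection{The classification}

\begin{theorem}[Loss-based decoders]\label{th:loss}
If $C$ is totally equidistant, the decoder is order-consistent. Otherwise, let $w$ be the least size such that $\mu$ is not constant on $w$-sets, and put
\[
\theta=\frac{M-w-1}{M-w+1}.
\]
Then the decoder is top-1 consistent if and only if, for some $t\ge1$, the function $\varphi$ is a polynomial of degree $2t-1$ on $(-\theta,\theta)$ and $C$ is $2t$-equidistant. It is order-consistent if and only if the same holds with $\theta$ replaced by $1$.
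\end{theorem}

\begin{proof}
For a sign vector $\vt$ on the background, put $B=\{k:\tau_k=1\}$ and $\nu(\vt)=\mu(B+m)-\mu(B+m')$. The two terms count the columns of $T$ with patterns $\vt$ and $-\vt$. Hence $\nu(-\vt)=-\nu(\vt)$, and the identity in~\eqref{eq:top} is equivalent to
\begin{equation}\label{eq:ridge}
\sum_{\vt}\nu(\vt)\,\varphi(\langle\vb,\vt\rangle)=0.
\end{equation}
If $C$ is totally equidistant, then $\nu\equiv0$ by Corollary~\ref{cor:dense}, and Lemma~\ref{lem:top} applies.

Suppose now that it is not. Call a size $i$ \emph{irregular} if $\mu$ is not constant on $i$-sets. This happens exactly when $\nu(\vt)\ne0$ for some pair and some $\vt$ with $|B|=i-1$. Since $\mu(A)=\mu(A^c)$, the irregular sizes lie between $w$ and $M-w$.

\emph{Step 1 (range of the biases).} Put $\theta_i=(i-1)/(i+1)$. If $|B|=i-1$, then $\vb\mapsto\langle\vb,\vt\rangle$ maps $\Omega$ onto $I_i=(-\theta_{M-i},\theta_i)$. Indeed, $\pi(B)\le(i-1)\pi_m$ and $\pi(B)+2\pi_m\le1$ give $\pi(B)\le\theta_i$. This value is approached at the uniform distribution on $B+m+m'$. The lower endpoint is symmetric, and the image of the open convex set $\Omega$ is an open interval. For irregular $i$ we have $I_i\subseteq(-\theta,\theta)$.

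\emph{Step 2 (consistency forces a polynomial).} Assume~\eqref{eq:ridge} on $\Omega$, and let $\nu(\vt)\ne0$ with $|B|=i-1$. For each $\vt'\ne\pm\vt$, choose a vector orthogonal to $\vt'$ whose inner product with $\vt$ is $1$. Differentiate~\eqref{eq:ridge}, in the sense of distributions, along all $N$ of these vectors. Only the two equal terms belonging to $\pm\vt$ survive, so $\varphi^{(N)}=0$ on $I_i$ as a distribution. Thus $\varphi$ is a polynomial on $I_i$ for every irregular $i$.

Some irregular size satisfies $2\le i\le M-2$. Otherwise~\eqref{eq:ridge} would reduce to $(\mu(\{m'\})-\mu(\{m\}))\,\varphi(\sum_kb_k)=0$ for all pairs, and no size would be irregular. For this $i$ we have $0\in I_i$, so $\varphi$ agrees near $0$ with an odd polynomial $P$. The interval $I_w$ contains $(-\theta,0)$, so $\varphi=P$ there. By oddness, $\varphi=P$ on $(-\theta,\theta)$.

\emph{Step 3 (the polynomial case).} Suppose that $\varphi=P$ on $(-\theta,\theta)$, with $P$ odd of degree $2t-1$. By Step~1 we may replace $\varphi$ by $P$ in~\eqref{eq:ridge}. Hence~\eqref{eq:top} is equivalent to the polynomial identity $\sum_{j\in T}P(\langle\vb,\vt_j\rangle)=0$. The coefficient of a monomial in $\sum_{j\in T}\langle\vb,\vt_j\rangle^\kappa$ is a positive multiple of $\sigma(S)$, where $S$ is the set of variables with odd exponent. For odd $\kappa$, the sets that occur are exactly those of odd size at most $\kappa$. So the leading homogeneous part vanishes if and only if $\sigma(S)=0$ for all odd $|S|\le2t-1$, and then all lower parts vanish too. By Lemma~\ref{lem:moments}, this condition for all pairs is $2t$-equidistance.

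For order-consistency, repeat the argument on $\Omega'$. There the interval of Step~1 is $(-1,1)$ whenever $2\le i\le M-2$.
\end{proof}

\subsection{Application to decoder families}

Decoding by the $\ell^\omega$ distance between the classifier outputs and the code words corresponds to $\varphi(z)=(1+z)^\omega-(1-z)^\omega$. For a positive integer $\omega$, it is consistent exactly on the $2\lceil\omega/2\rceil$-equidistant codes. The case $\omega=1$ is the theorem of \citet{james1998}. Every noninteger $\omega>0$ requires total equidistance. So does the exponential loss applied to half the log-odds, for which $\varphi(z)=2z/\sqrt{1-z^2}$.

Standard arguments give the cost of each level.

\begin{proposition}[Length at level $t$]\label{prop:length}
A $2t$-equidistant binary code in which some column has both blocks of size at least $t$ satisfies $2n\ge\binom Mt$. For all $M$ and $t$ there is a $2t$-equidistant binary code with $n<(2M)^t$ and distance at least $n/2$.
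\end{proposition}

\begin{proof}
Index a matrix by $t$-sets, with entries $n-d(X\cup Y)=\sum_A\mu(A)\mathbf 1[X\subseteq A]\mathbf 1[Y\subseteq A]$. Its rank is at most $2n$. It is invariant under permutations of the classes, so we may replace $\mu$ by its average over them. It then dominates a positive multiple of $ZZ^\top$, where $Z$ is the inclusion matrix of $t$-sets in $i$-sets for some $t\le i\le M-t$. This inclusion matrix has rank $\binom Mt$ \citep{gottlieb1966}, which proves the bound.

For the construction, let $q$ be a power of two with $M\le q<2M$, and label the classes by distinct elements $k\in\mathbb F_q$. For $y\in\mathbb F_q^t$, set $h_{ky}=(-1)^{\operatorname{Tr}(y_1k+y_2k^3+\dots+y_tk^{2t-1})}$. Then $J(X)=0$ unless $\sum_{k\in X}k^i=0$ for all odd $i<2t$, and hence, by squaring, for all $1\le i\le2t$. The Vandermonde determinant excludes this for $2\le|X|\le2t$. Delete the constant columns and apply Lemma~\ref{lem:moments}. The distance is $q^t/2$.
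\end{proof}

\section{Hadamard Codes: Consistent Decoders and the Reversal Margin}\label{sec:hadamard}

\subsection{Only linear decoders are consistent}

\begin{corollary}\label{cor:hadamard}
On a Hadamard code with $M\ge8$, a decoder as in Section~\ref{sec:loss} is top-1 consistent if and only if $\varphi$ is linear on $\bigl(-\frac{M-2}{M+2},\frac{M-2}{M+2}\bigr)$.
\end{corollary}

\begin{proof}
The code is $2$-equidistant, and all its blocks have size $M/2$. Since $2(M-1)<\binom M2$, Proposition~\ref{prop:length} shows that it is not $4$-equidistant. Apply Theorem~\ref{th:loss} with $w=M/2$.
\end{proof}

In particular, top-1 consistency and order-consistency are different properties for general $\varphi$.

\subsection{How small can the margin be?}

Let $q\equiv3\pmod4$ be a prime power, and let $\chi$ be the quadratic character of $\mathbb F_q$. The \textbf{Paley code} has rows $\mathbb F_q\cup\{\infty\}$ and columns $\mathbb F_q$, with $h_{\infty j}=1$, $h_{kk}=-1$, and $h_{kj}=\chi(j-k)$ otherwise. It is a Hadamard code with $M=q+1$.

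\begin{theorem}[Optimal margin at polynomial length]\label{th:rate}
(1)~For $\alpha>0$ and an integer $t\ge2$ there are $c>0$ and $M_0$ with the following property. Every binary code with $M\ge M_0$, length $n\le M^{t-1}$ and minimum distance at least $\alpha n$ has $\delta^*(C)\ge c/\sqrt n$.

(2)~The Paley code has $R(C)=O(\log^2q/\sqrt q)$. The same bound, with an absolute constant, holds after deleting any rows and the columns that become constant.
\end{theorem}

The proof is in Appendix~\ref{app:hadamard}. Taking $q$ to be an odd power of $3$ shows that, for $\alpha\le1/2$, the two bounds match up to $\log^2n$ for every budget of $n$ columns with $9M\le n\le M^{t-1}$. Every Hadamard code has margin $\Omega(M^{-1/2})$ by part~(1). The margin of the Paley type tends to zero, although computations for $M\le64$ had shown similar margins for all types \citep{kumoi2026}.

\subsection{The Sylvester type}

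For Sylvester codes, \citet{kumoi2026} gives a construction with MAP margin about $0.0166$ and reports that local search found no margin above $0.025$. The next result, proved in Appendix~\ref{app:hadamard}, accounts for that observation.

\begin{proposition}\label{prop:sylvester}
For every Sylvester Hadamard code with $M\ge16$,
\[
0.0246\le\delta^*(C)\le\sup_{0<u\le0.3}\Bigl[u-\frac{2(1-u)\artanh u}{\log(1+1/u)}\Bigr].
\]
\end{proposition}

Numerically, the supremum is about $0.0250$.

\section{Discussion}

\subsection{Which code suits which decoder?}

At relative distance $1/2$, exact consistency of a binary code costs $\Theta(M)$ columns for the sum decoder, $\Theta(M^t)$ for a polynomial decoder of degree $2t-1$, and exponentially many for the product decoder. If a vanishing error is acceptable, a Paley code serves the product decoder with $O(M)$ columns. A Sylvester code has the same pairwise distance properties but keeps a constant error. The two differ in their higher-order distances.

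\subsection{Limitations and future work}

All results concern the noiseless setting and the worst posterior. Theorems~\ref{th:stable} and~\ref{th:loss} are proved only for binary codes. Label trees show that the logarithm admits additional solutions once blanks are allowed, and we do not know which other losses do. The logarithmic factors in Theorems~\ref{th:main} and~\ref{th:rate} and the exact Sylvester constant remain open.

\section{Conclusion}

Higher-order distances decide whether ECOC decoding returns the MAP class. The product decoder is consistent precisely on totally equidistant codes, whether binary, ternary or multiway. On every other code it errs at a margin of at least $n^{-1-o(1)}$. On binary codes, other loss-based decoders weaken this requirement only when their influence function is polynomial on the relevant interval, and the degree then fixes the order of equidistance.

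\begin{thebibliography}{99}

\bibitem[Allwein et~al.(2000)]{allwein2000}
E.~L. Allwein, R.~E. Schapire, and Y.~Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. \emph{Journal of Machine Learning Research}, 1:113--141, 2000.

\bibitem[Alon et~al.(1986)]{alon1986}
N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7:567--583, 1986.

\bibitem[Alon et~al.(1992)]{alon1992}
N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3:289--304, 1992.

\bibitem[Dembczy\'nski et~al.(2016)]{dembczynski2016}
K.~Dembczy\'nski, W.~Kot{\l}owski, W.~Waegeman, R.~Busa-Fekete, and E.~H\"ullermeier. Consistency of probabilistic classifier trees. In \emph{ECML PKDD}, 2016.

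\bibitem[Diaconis and Shahshahani(1984)]{diaconis1984}
P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5:175--191, 1984.

\bibitem[Dietterich and Bakiri(1995)]{dietterich1995}
T.~G. Dietterich and G.~Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{Journal of Artificial Intelligence Research}, 2:263--286, 1995.

\bibitem[Frank and Kramer(2004)]{frank2004}
E.~Frank and S.~Kramer. Ensembles of nested dichotomies for multi-class problems. In \emph{ICML}, 2004.

\bibitem[Frankl and Pach(1983)]{frankl1983}
P.~Frankl and J.~Pach. On the number of sets in a null $t$-design. \emph{European Journal of Combinatorics}, 4:21--23, 1983.

\bibitem[Gottlieb(1966)]{gottlieb1966}
D.~H. Gottlieb. A certain class of incidence matrices. \emph{Proceedings of the AMS}, 17:1233--1237, 1966.

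\bibitem[Hirasawa et~al.(2026)]{hirasawa2026}
S.~Hirasawa, G.~Kumoi, H.~Yagi, M.~Kobayashi, and T.~Matsushima. New results on codes derived from $n$ vs.\ the rest-type binary classifiers used for ECOC methods. arXiv:2612.13037, 2026.

\bibitem[James and Hastie(1998)]{james1998}
G.~James and T.~Hastie. The error coding method and PICTs. \emph{Journal of Computational and Graphical Statistics}, 7:377--387, 1998.

\bibitem[Kumoi(2026)]{kumoi2026}
G.~Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the $n$-vs-Rest codes. arXiv:2611.33044, 2026.

\bibitem[Kumoi et~al.(2021)]{kumoi2021}
G.~Kumoi, H.~Yagi, M.~Kobayashi, M.~Goto, and S.~Hirasawa. A study on the optimization of the ECOC method for multi-label classification problems (in Japanese). \emph{IPSJ Transactions on Mathematical Modeling and Its Applications}, 14(3):1--10, 2021.

\bibitem[Kumoi et~al.(2026)]{reliability2026}
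G.~Kumoi, H.~Yagi, M.~Kobayashi, and S.~Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

\bibitem[Lidl and Niederreiter(1997)]{lidl1997}
R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 2nd edition, 1997.

\bibitem[Lin et~al.(2018)]{lin2018}
H.-Y. Lin, S.~M. Moser, and P.-N. Chen. Weak flip codes and their optimality on the binary erasure channel. \emph{IEEE Transactions on Information Theory}, 64:5191--5218, 2018.

\bibitem[Ramaswamy et~al.(2014)]{ramaswamy2014}
H.~G. Ramaswamy, B.~Srinivasan Babu, S.~Agarwal, and R.~C. Williamson. On the consistency of output code based learning algorithms for multiclass learning problems. In \emph{COLT}, pp.~885--902, 2014.

\bibitem[Ray-Chaudhuri and Wilson(1975)]{ray1975}
D.~K. Ray-Chaudhuri and R.~M. Wilson. On $t$-designs. \emph{Osaka Journal of Mathematics}, 12:737--744, 1975.

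\bibitem[Welch(1974)]{welch1974}
L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20:397--399, 1974.

\end{thebibliography}

\appendix

\section{Proof of the Stability Theorem}\label{app:stable}

\textbf{Lower bound.} Let $1\le|S|\le r$. M\"obius inversion of the identity in~\eqref{eq:ties}, followed by the inequality there, gives
\[
\gamma_{|S|}\,|e(S)|\le\sum_{S'\subseteq S}|F(S')|\le2^{r+1}(r+2)\,s\,\delta^*(C).
\]
The bound follows because $\gamma_{|S|}\ge(r+2)^{-2}$.

\textbf{Upper bound.} Suppose that $L_m\ge L_{m'}$ and $\rho=\pi_{m'}-\pi_m>0$. Replace both $\pi_m$ and $\pi_{m'}$ by their average $u\ge\rho/2$. For $j\in T$, let $q_j=(1+a_j)/2$ be the resulting mass of $A_j(m)$. By~\eqref{eq:slope},
\[
2s\rho\le\sum_{j\in T}\log\frac{q_j}{1-q_j}=\sum_{i\ge1}\frac1i\sum_{j\in T}\bigl[q_j^i-(1-q_j)^i\bigr].
\]
Expand $(u+\sum_kb_k)^i$, and let $P_i(S)$ be the sum of the terms whose set of background indices is $S$. These numbers are nonnegative, vanish for $|S|>i$, and total $(1-u)^i$. Moreover,
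\[
q_j^i=\sum_SP_i(S)\,\mathbf 1[S\subseteq A_j(m)],\qquad(1-q_j)^i=\sum_SP_i(S)\,\mathbf 1[S\subseteq A_j(m')].
\]
By~\eqref{eq:binary-defect}, the inner sum over $T$ equals $-\sum_SP_i(S)e(S)$, which is at most $s\varepsilon_i(1-u)^i$. The same equation shows that $\varepsilon_i\le1$. Therefore
\[
2\rho\le\varepsilon_rH_r+\sum_{i>r}\frac{(1-u)^i}i\le\varepsilon_rH_r+\frac{e^{-ur}}{ur}.
\]
If $\rho>2H_r/r$, then $ur>H_r\ge\max\{1,\log r\}$. The last term is then at most $1/r\le\rho$, and so $\rho\le\varepsilon_rH_r$. \qed

\section{Proofs for Hadamard Codes}\label{app:hadamard}

\paragraph{Proof of Theorem~\ref{th:rate}(1).}
Let $\mathbb E$ be the average over the $2n$ vectors $\pm\vh_j$, and let $\mathbb E^*$ also average over all permutations of the classes. For nonempty $X$,
\[
\mathbb E\prod_{k\in X}\frac{1+h_k}2=\frac{n-d(X)}{2n}.
\]
Two sets of the same size, at most $4t$, are joined by at most $4t$ exchanges. Their values of $d$ thus differ by at most $4tn\varepsilon_{4t}$. A function $f$ of at most $4t$ coordinates with $|f|\le1$ is a linear combination of these products and a constant, with coefficients bounded in terms of $t$. By Theorem~\ref{th:stable}, there is a constant $K_t$ such that
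\begin{equation}\label{eq:exchange}
|\mathbb Ef-\mathbb E^*f|\le K_t\,\delta^*(C).
\end{equation}

Fix $\lfloor M/2\rfloor$ disjoint pairs of classes $(k_i,l_i)$. For a set $I$ of $t$ of these pairs, put $f_I=\prod_{i\in I}(h_{k_i}-h_{l_i})/2$. If $I\ne I'$, exchanging the two classes of a pair in $I\setminus I'$ changes the sign of $f_If_{I'}$, so $\mathbb E^*f_If_{I'}=0$. The value $\lambda=\mathbb E^*f_I^2$ does not depend on $I$.

To bound $\lambda$, let $w_j$ be the size of the smaller block of column $j$. The column separates a random pair with probability $p_j=2w_j(M-w_j)/(M(M-1))$, and the mean of the $p_j$ is at least $\alpha$. If $w_j\ge2t$, it separates all of $t$ random disjoint pairs with probability
\[
\prod_{i=0}^{t-1}\frac{2(w_j-i)(M-w_j-i)}{(M-2i)(M-2i-1)}\ge(p_j/4)^t.
\]
If $w_j<2t$, then $p_j\le4t/M\le\alpha/2$ for large $M$. Hence the mean of $p_j\mathbf 1[w_j\ge2t]$ is at least $\alpha/2$, and Jensen's inequality gives $\lambda\ge(\alpha/8)^t$.

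For large $M$ we have $\binom{\lfloor M/2\rfloor}t\ge2M^{t-1}\ge2n$. Choose $2n$ sets $I$ and form $G=(\mathbb Ef_If_{I'})$. Since $f_I(-\vh)=(-1)^tf_I(\vh)$, the rank of $G$ is at most $n$. So $G-\lambda\,\mathrm{Id}$ has the eigenvalue $-\lambda$ at least $n$ times. By~\eqref{eq:exchange},
\[
n\lambda^2\le\|G-\lambda\,\mathrm{Id}\|_F^2\le(2n)^2K_t^2\,\delta^*(C)^2.
\]
Thus $\delta^*(C)\ge(\alpha/8)^t/(2K_t\sqrt n)$. \qed

\paragraph{Proof of Theorem~\ref{th:rate}(2).}
Constant columns do not affect any comparison, so we keep all $q$ columns in the sums. Here $s=(q+1)/2$. Weil's bound states that $|\sum_{x\in\mathbb F_q}\chi(f(x))|\le(\deg f-1)\sqrt q$ for every monic squarefree $f$ of positive degree \citep[Theorem~5.41]{lidl1997}. Allowing for the diagonal entries, it gives
\begin{equation}\label{eq:weil}
|J(X)|\le2|X|\sqrt q\qquad(|X|\ge2).
\end{equation}

Let $m'$ be a MAP class with $L_m\ge L_{m'}$. Put $u=\pi_{m'}$ and $\rho=u-\pi_m$. We may assume $\rho\ge1/q$, so that $u\ge1/q$. By~\eqref{eq:slope},
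\begin{equation}\label{eq:paley-series}
s\rho\le\sum_{\kappa\text{ odd}}\frac1\kappa\sum_{j\in T}a_j^\kappa.
\end{equation}
The inner sum is a combination of moments $\sigma(S)$ of odd size at most $\kappa$, with nonnegative weights totaling $(\sum_kb_k)^\kappa\le(1-u)^\kappa$. By Lemma~\ref{lem:moments} and~\eqref{eq:weil}, $|\sigma(S)|\le4\kappa\sqrt q$. Hence the term of index $\kappa$ in~\eqref{eq:paley-series} is at most $4\sqrt q\,(1-u)^\kappa$.

Let $K$ be the least even integer with $2^K\ge q$. If $u\ge1/(4K)$, summing over $\kappa$ gives $s\rho\le16K\sqrt q$.

Suppose that $u<1/(4K)$. The terms with $\kappa<K$ total at most $2K\sqrt q$. Since $|a_j|\le1-1/q$, the remaining terms total at most
\[
\sum_{j\in T}a_j^K\artanh|a_j|\le(\log q)\sum_{j\in\mathbb F_q}\Bigl(\sum_kb_kh_{kj}\Bigr)^K.
\]
Expand the last power. The index tuples in which every index occurs an even number of times have total weight at most
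\[
(K-1)!!\,\Bigl(\sum_kb_k^2\Bigr)^{K/2}\le(Ku)^{K/2}\le2^{-K},
\]
because $b_k\le u$. They contribute at most $1$ to the sum over $j$. The other tuples contribute at most $2K\sqrt q$ by~\eqref{eq:weil}. In both cases, $s\rho=O(\sqrt q\log^2q)$. \qed

\paragraph{Proof of Proposition~\ref{prop:sylvester}.}
Index the classes by a vector space over $\mathbb F_2$ and the columns by its nonzero vectors, with $h_{kj}=(-1)^{k\cdot j}$. Write $\mathbb E_T$ for the average over $T$. Then $\mathbb E_Th_kh_l$ is $1$ if $k=l$, is $-1$ if $k\oplus l=m\oplus m'$, and is $0$ otherwise. With $u=\pi_{m'}$ and $y_j=\sum_{k\ne m'}\pi_kh_{kj}h_{mj}$, Eq.~\eqref{eq:votes} reads
\[
L_m-L_{m'}=2s\,\mathbb E_Tf(y),\qquad f(y)=\artanh(y-u).
\]

\textbf{Lower bound.} Take a subspace $V$ with eight elements, $m=0$ and $m'\notin V$. Put $u=0.133$, and give mass $0.867/8$ to each element of $V$. Then $y_j=0.867$ on one eighth of $T$ and $y_j=0$ on the rest. Since $\artanh0.734>0.937>7\artanh0.133$, we have $L_m>L_{m'}$. The MAP margin is $0.024625$, and the error persists at nearby points of $\Delta^\circ$.

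\textbf{Upper bound.} Let $m'$ be the unique MAP class, let $v$ be the second largest posterior, and suppose $\mathbb E_Tf(y)\ge0$. The correlations above give
\[
y_j\le1-u,\qquad\mathbb E_Ty=\pi_m\le v,\qquad\mathbb E_Ty^2\le\sum_{k\ne m'}\pi_k^2\le v(1-u).
\]
If $u>0.3$, then $y_j-u<0.4$. As $\artanh z-z$ is increasing, $f(y_j)\le y_j-u+0.024$, and so $u-v\le0.024$.

Let $u\le0.3$, and choose $c$ so that $Q(y)=f(0)+f'(0)y+cy^2$ satisfies $Q(1-u)=f(1-u)$. Since $f'''>0$, the Hermite remainder formula gives $f\le Q$ for $y\le1-u$. If $c<0$, then $0\le f(0)+f'(0)v$. Hence $v\ge(1-u^2)(u+u^3/3)$ and $u-v<0.019$. If $c\ge0$, then
\[
0\le f(0)+f'(0)v+cv(1-u)=f(0)+\frac v{1-u}\bigl(f(1-u)-f(0)\bigr).
\]
Here $f(0)=-\artanh u$ and $f(1-u)-f(0)=\frac12\log(1+1/u)$, so $u-v$ is at most the stated supremum. The bounds $0.024$ and $0.019$ are below the lower bound already proved, so this last case determines $\delta^*(C)$. \qed

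\end{document}
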